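# A Short Proof of the Law of Large Numbers for Rescaled Random Difference Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burton, Dehling and Rösler showed that the recursion $X_{n+1}=X_n+af(X_n,U_{n+1})$, driven by a stationary ergodic sequence, almost surely follows the averaged differential equation as $a\to0$. We derive their theorem, under the original hypotheses, from one linear inequality for one number, the exponentially weighted maximal error. The inequality compares the error at time $t$ with the error at time $t-h$. It replaces both the two-variable ergodic theorem and the Gronwall lemma of the original proof.

*Keywords*: Averaging principle; ergodic theorem; random difference equations.

*AMS Subject Classification*: Primary 60F15; secondary 34C29

## 1. Introduction

Let $(U_n)_{n\ge1}$ be a stationary ergodic sequence of real random variables, each with law $\mu$, and let $f:\mathbb R^d\times\mathbb R\to\mathbb R^d$ be measurable. For a step size $a>0$ and a point $x_0\in\mathbb R^d$, consider the recursion

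$$X^a_{n+1}=X^a_n+af(X^a_n,U_{n+1}),\qquad X^a_0=x_0, \tag{1.1}$$

and its rescaled path $X^a(t):=X^a_{\lfloor t/a\rfloor}$, $t\ge0$. This path is to be compared with the solution of the averaged equation

$$\dot y(t)=F(y(t)),\qquad y(0)=x_0,\qquad\text{where } F(x):=\int f(x,u)\,d\mu(u). \tag{1.2}$$

The purpose of this note is to give a short proof of the main result of Burton, Dehling and Rösler [3].

**Theorem 1.1.** *Suppose that $\int|f(x,u)|\,d\mu(u)<\infty$ for each $x\in\mathbb R^d$, and that for some constant $K$*

$$|f(x,u)-f(x',u)|\le K|x-x'|\qquad(x,x'\in\mathbb R^d,\ u\in\mathbb R). \tag{1.3}$$

*Then, with probability one,*

$$\lim_{a\to0}\ \sup_{0\le t\le T}|X^a(t)-y(t)|=0\qquad\text{for every }T\ge0.$$

This is an averaging principle of Krylov–Bogolyubov type, and such results are usually proved in two stages. First one shows that the fluctuations $f-F$, accumulated along a moving path, are small. Then one converts this into a bound for the error. In [3] the first stage is an ergodic theorem for functions of two variables, obtained by approximation with step functions, and the second is a discrete Gronwall lemma. Jian, Kuksin and Wu [6], working with differential equations, sum over blocks of time and then use the Arzelà–Ascoli theorem and uniqueness. The very short proof for maps by Dumas, Ellison and Vogt [4] takes Besjes' inequality as its first stage, but it concerns periodic or quasiperiodic input and does not cover Theorem 1.1. See also Artstein [1] for simple proofs in continuous time by comparison of integrals.

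The proof below has only one stage. We measure the error by

$$w=\sup_{0\le t\le T}e^{-(K+1)t}|X^a(t)-y(t)|$$

and look back from time $t$ to time $t-h$. On this window we freeze the first argument of $f$ at a single deterministic point, where Birkhoff's theorem applies as it stands. For small fixed $h$ and $a\to0$, the outcome is

$$w\le\big(1-\tfrac h2+o(1)\big)\,w+O(h^2)+o(1).$$

Hence $\limsup_{a\to0}w=O(h)$, which proves the theorem. No ergodic average along a moving path is needed. There is also no summation or induction over blocks, no compactness argument and no a priori bound on $X^a$.

The individual devices are old. Freezing the slow variable is the basic idea of averaging, and the use of points on the deterministic curve $y$ follows [3]. The exponential weight, a standard substitute for Gronwall's lemma, is due to Bielecki [2]. Moving windows occur in Eckhaus' local averages [7, Chap. 4] and in the time-delay method of Fridman and Zhang [5]. Closest in form is Sanchez-Palencia's argument [7, Chap. 5], in which contraction near an attractor extends an already proved finite-time averaging estimate to all times. Here the weight supplies the contraction, and shrinking the window proves the finite-time theorem itself. Only this combination is offered as new; I have not seen it elsewhere.

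**Remark 1.2.** The two-variable ergodic theorem [3, Proposition 2.1] now becomes a corollary. Let $g(s,u)$, $0\le s\le1$, be $K$-Lipschitz in $s$ and $\mu$-integrable in $u$. Extend it by $g(0,u)$ for $s<0$ and by $g(1,u)$ for $s>1$. Theorem 1.1, applied to $f((s,z),u)=(1,g(s,u))$ and $x_0=0$, gives almost surely

$$a\sum_{k=1}^{\lfloor t/a\rfloor}g((k-1)a,U_k)\to\int_0^t\!\!\int g(s,u)\,d\mu(u)\,ds,$$

uniformly in $t\in[0,1]$. Replacing $(k-1)a$ by $ka$ changes the left side by at most $Ka$.

**Remark 1.3.** The constant in (1.3) may be replaced by a $\mu$-integrable function $\kappa(u)\ge0$. The one change this requires is given at the end of Sec. 3. The extension is useful for learning algorithms. For instance, a linear neuron trained to imitate a teacher $\tau$ has $f(x,u)=(\tau(u)-xu)u$. This violates (1.3) for unbounded inputs, but is covered with $\kappa(u)=u^2$ whenever $U_1^2$ and $U_1\tau(U_1)$ are integrable.

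## 2. Preliminary Results

We use two textbook theorems. By the Picard–Lindelöf theorem, a globally Lipschitz vector field has a unique $C^1$ trajectory on $[0,\infty)$ from each initial point. This applies to (1.2), since integrating (1.3) shows that $F$ is $K$-Lipschitz. By Birkhoff's ergodic theorem, $\frac1n\sum_{k=1}^ng(U_k)\to\int g\,d\mu$ almost surely for each $\mu$-integrable $g:\mathbb R\to\mathbb R^d$. The following lemma is the familiar rescaled form of the latter statement.

**Lemma 2.1.** *For a $\mu$-integrable function $g$, put*

$$R^a_g(t):=a\sum_{k=1}^{\lfloor t/a\rfloor}g(U_k)-t\int g\,d\mu .$$

*Then for each $T\ge0$, almost surely $\sup_{0\le t\le T}|R^a_g(t)|\to0$ as $a\to0$.*

**Proof.** The function $R^1_g$ is bounded on bounded intervals, and by Birkhoff's theorem $R^1_g(s)/s\to0$ as $s\to\infty$, almost surely. On this event, for each $\varepsilon>0$ there is a finite $C$ with $|R^1_g(s)|\le\varepsilon s+C$ for all $s\ge0$. Hence $|R^a_g(t)|=a|R^1_g(t/a)|\le\varepsilon T+aC$ for $0\le t\le T$. Let $a\to0$ and then $\varepsilon\to0$. □

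## 3. Proof of Theorem 1.1

It suffices to treat a fixed integer $T\ge1$. Put $L:=K+1$, $M:=\max_{[0,T]}|\dot y|$, and

$$Z(t):=X^a(t)-y(t),\qquad w_a:=\sup_{0\le t\le T}e^{-Lt}|Z(t)|.$$

The number $w_a$ is finite, because $X^a$ takes finitely many values on $[0,T]$. We must show that $w_a\to0$ almost surely.

Fix $h\in(0,L^{-2}]$, and write $R^a_x$ for $R^a_g$ with $g=f(x,\cdot)$. Lemma 2.1, applied at finitely many deterministic points, gives

$$\rho_a:=\max_{j=0,\dots,\lfloor T/h\rfloor}\ \sup_{0\le t\le T}|R^a_{y(jh)}(t)|\to0\quad\text{almost surely.} \tag{3.1}$$

Given $t\in[0,T]$, let $s:=\max(t-h,0)$ and $x:=y(h\lfloor t/h\rfloor)$. By (1.1) and (1.2),

$$\begin{aligned}Z(t)=Z(s)&+a\sum_{k=\lfloor s/a\rfloor}^{\lfloor t/a\rfloor-1}\big[f(X^a_k,U_{k+1})-f(x,U_{k+1})\big]\\&+\int_s^t\big[F(x)-F(y(r))\big]\,dr+\big[R^a_x(t)-R^a_x(s)\big].\end{aligned} \tag{3.2}$$

The first term satisfies $|Z(s)|\le e^{L(t-h)}w_a$, since either $s=t-h$, or $s=0$ and $Z(s)=0$. Next, the time $h\lfloor t/h\rfloor$ lies in $[s,t]$, so for every $r\in[s,t]$

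$$|y(r)-x|\le Mh\qquad\text{and}\qquad|X^a(r)-x|\le e^{Lt}w_a+Mh .$$

The sum in (3.2) has at most $h/a+1$ terms, and each $X^a_k$ in it equals $X^a(r)$ for $r=\max(s,ka)\in[s,t]$. The Lipschitz bounds for $f$ and $F$ therefore give, term by term,

$$|Z(t)|\le e^{L(t-h)}w_a+K(h+a)\big(e^{Lt}w_a+Mh\big)+KMh^2+2\rho_a. \tag{3.3}$$

Multiplying by $e^{-Lt}\le1$ and taking the supremum over $t$, we arrive at

$$w_a\le\big(e^{-Lh}+Kh+Ka\big)\,w_a+KMh(2h+a)+2\rho_a .$$

Our choices of $L$ and $h$ ensure that $e^{-Lh}+Kh\le1-h+\frac12L^2h^2\le1-\frac h2$. Thus

$$\big(\tfrac h2-Ka\big)\,w_a\le KMh(2h+a)+2\rho_a, \tag{3.4}$$

and (3.1) yields $\limsup_{a\to0}w_a\le4KMh$ almost surely. Letting $h\to0$ along a sequence completes the proof. □

For the extension in Remark 1.3, put $K:=\int\kappa\,d\mu$, so that $F$ is again $K$-Lipschitz. The factor $K(h+a)$ in (3.3) is then replaced by the bound

$$a\sum_{k=\lfloor s/a\rfloor}^{\lfloor t/a\rfloor-1}\kappa(U_{k+1})\le Kh+\sigma_a,\qquad\sigma_a:=2\sup_{0\le r\le T}|R^a_\kappa(r)|.$$

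By Lemma 2.1, $\sigma_a\to0$ almost surely, and the proof ends as before with $\sigma_a$ in place of $Ka$.
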